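\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathfrak{g}}

\title{Averaging Simplifies the Analysis of Normalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cutkosky and Mehta that normalized SGD with implicit gradient transport reaches an $\epsilon$-critical point of a second-order smooth objective in $O(1/\epsilon^{3.5})$ steps. The algorithm, assumptions and parameters are unchanged, and every constant is smaller. Under the momentum weights, the iterate is the mean of the query points, so the bias of the momentum is controlled by their variance. That variance takes one line to compute. The averaging viewpoint also gives the $O(1/\epsilon^4)$ rate for ordinary momentum, and it proves their adaptive guarantee without their joint potential function or their logarithmic factor.
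\end{abstract}

\section{Finding Critical Points with Stochastic Gradients}

Large non-convex models are trained using noisy gradients, and the usual theoretical goal is to make the true gradient small at a rate that does not depend on the dimension. Formally, let $F(w)=\E_{\xi\sim\mathcal D}[f(w,\xi)]$ on $\mathbb R^d$. A query at $x$ returns an unbiased estimate $\nabla f(x,\xi)$ of $\nabla F(x)$, using a fresh independent sample $\xi$. We work with the Euclidean norm and the following conditions, each required for all $x$ and $y$:
\begin{align}
\|\nabla F(x)-\nabla F(y)\|&\le L\|x-y\|,\tag{A1}\\
F(x)&\ge0,\tag{A2}\\
\E\|\nabla f(x,\xi)-\nabla F(x)\|^2&\le\sigma^2,\tag{A3}\\
\|\nabla^2F(x)-\nabla^2F(y)\|_{\mathrm{op}}&\le\rho\|x-y\|.\tag{A4}
\end{align}
The initial point is $w_1$, and $R$ is an upper bound on $F(w_1)$. We take $R,L,\rho>0$, and read $1/0$ as $\infty$ in parameter settings when $\sigma=0$.

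\citet{cm20} studied updates that combine \emph{momentum} with \emph{normalization}:
\begin{equation}\label{eq:update}
g_t=\nabla f(x_t,\xi_t),\qquad m_t=\beta m_{t-1}+\alpha g_t,\qquad w_{t+1}=w_t-\eta\frac{m_t}{\|m_t\|}.
\end{equation}
Here $\alpha\in(0,1]$, $\beta=1-\alpha$, $x_1=w_1$ and $m_1=g_1$, and no step is taken if $m_t=0$. Ordinary momentum uses $x_t=w_t$ and has rate $T^{-1/4}$. Their main theorem concerns \texttt{NIGT}, which chooses $x_t$ by the \emph{implicit gradient transport} rule of \citet{arnold} and has rate $T^{-2/7}$ under (A1)--(A4).

Their proof follows the error $m_t-\nabla F(w_t)$ through time. It makes two Taylor expansions at each step, cancels the Hessian terms, unrolls the resulting vector recursion, and bounds the four pieces that come out. The theorem has since been extended to heavy tails \citep{cm21,he} and to other geometries \citep{kovalev,jang}. As far as we know, these analyses also rest on a recursion for the error.

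A different approach is to compare an average of gradients with the gradient at an \emph{averaged point}. The necessary Jensen-type inequality is Lemma 3.1 of \citet{marumo}, who apply it to a weighted average of the query points of accelerated gradient descent. \citet{zhang} use the mean and variance of exponentially weighted iterates in the same way. In those works the average is a separately computed output. The closest precedent for our argument comes from compositional optimization. \citet{wang} track an inner function by the same extrapolation rule, observe that the iterate is a weighted mean of the query points, and split the tracking error into noise and mean squared spread. They then bound the spread jointly with a second auxiliary sequence.

In this paper we apply that decomposition to \texttt{NIGT} and evaluate the spread by an exact variance identity. The ingredients are known or elementary, and our contribution is the shorter proof they yield. No cited result is needed to check it.

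Section~\ref{sec:normalized} reduces the analysis of \eqref{eq:update} to a bound on its bias and treats ordinary momentum. Section~\ref{sec:igt} proves the main theorem, using only Lemma~\ref{lem:master}. Section~\ref{sec:adaptive} covers the adaptive method, and Section~\ref{sec:conclusion} concludes.

\section{Normalized SGD with Ordinary Momentum}\label{sec:normalized}

We start with $x_t=w_t$, which needs no assumption on the Hessian.

\begin{Theorem}\label{thm:plain}
Assume (A1)--(A3). Run \eqref{eq:update} with $x_t=w_t$, $\alpha=\min\bigl(\frac{\sqrt{RL}}{\sigma\sqrt T},1\bigr)$ and $\eta=\sqrt{\frac{R\alpha}{TL}}$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|\le\frac{3\sqrt{RL}}{\sqrt T}+\frac{5\sqrt\sigma(RL)^{1/4}}{T^{1/4}}+\frac{2\sigma^2}{\sqrt{RLT}}.
\]
\end{Theorem}

The statement in \citet[Section 2]{cm20} has constants $29,21,8$ and prints $\sigma$ for $\sigma^2$ in the last term. The exponent is a slip in the final substitution: their argument gives $\sigma^2$, and Appendix~\ref{app:example} shows that the printed inequality can fail.

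The proofs use one piece of notation. For a sequence $y_1,y_2,\dots$, define its momentum average by $A_1[y_s]=y_1$ and $A_t[y_s]=\beta A_{t-1}[y_s]+\alpha y_t$, where $s$ is the index being averaged over. Explicitly,
\[
A_t[y_s]=\sum_{s=1}^tp_{t,s}y_s,\qquad p_{t,s}=\alpha\beta^{t-s}+\beta^t\mathbf 1_{s=1}.
\]
The weights are nonnegative and sum to one, and $m_t=A_t[g_s]$.

\begin{Lemma}\label{lem:master}
Assume (A1)--(A3). Run \eqref{eq:update} with each $x_t$ determined by the earlier samples, and define the bias $b_t=\|A_t[\nabla F(x_s)]-\nabla F(w_t)\|$. If $b_t\le B$ always, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|\le\frac R{\eta T}+\frac{L\eta}2+2\sigma\sqrt\alpha+\frac{2\sigma\beta}{\alpha T}+2B.
\]
\end{Lemma}

\begin{proof}
Let $n_t=A_t[g_s-\nabla F(x_s)]$ and $e_t=\|m_t-\nabla F(w_t)\|$, so that $e_t\le\|n_t\|+b_t$. We have
\[
\Bigl\langle\nabla F(w_t),\frac{m_t}{\|m_t\|}\Bigr\rangle\ge\|m_t\|-e_t\ge\|\nabla F(w_t)\|-2e_t.
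\]
Thus (A1) gives the standard descent inequality \citep[cf.][]{cm21}:
\begin{equation}\label{eq:descent}
\|\nabla F(w_t)\|\le\frac{F(w_t)-F(w_{t+1})}\eta+\frac{L\eta}2+2\|n_t\|+2b_t.
\end{equation}
The vectors $g_s-\nabla F(x_s)$ are martingale differences, hence orthogonal in $L^2$. By the triangle inequality in $\ell_2$,
\[
\E\|n_t\|\le\sigma\Bigl(\sum_sp_{t,s}^2\Bigr)^{1/2}\le\sigma\Bigl(\frac\alpha{\sqrt{1-\beta^2}}+\beta^t\Bigr)\le\sigma(\sqrt\alpha+\beta^t).
\]
Average \eqref{eq:descent} over $t$, using $F(w_1)-F(w_{T+1})\le R$ and $\sum_{t\ge1}\beta^t=\beta/\alpha$.
\end{proof}

For ordinary momentum, the bias is controlled by the mean age of the queries.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The mean age $a_t=A_t[t-s]$ satisfies $a_1=0$ and $a_t=\beta(a_{t-1}+1)$, so $a_t\le\beta/\alpha$. Since $\|w_s-w_t\|\le\eta(t-s)$, we may take $B=L\eta\beta/\alpha$. Then $L\eta/2+2B\le2L\eta/\alpha$, and Lemma~\ref{lem:master} gives the bound
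\[
3\sqrt{\frac{RL}{\alpha T}}+2\sigma\sqrt\alpha+\frac{2\sigma\beta}{\alpha T}.
\]
Substitute for $\alpha$, noting that the last term vanishes if $\alpha=1$.
\end{proof}

\section{The Faster Rate under Second-Order Smoothness}\label{sec:igt}

Ordinary momentum is biased because its queries trail behind the iterate. Algorithm~\ref{alg:nigt} places each new query just far enough ahead to keep the mean of the queries at the iterate.

\begin{algorithm}[h]
\caption{\texttt{NIGT} \citep{cm20}}\label{alg:nigt}
\begin{algorithmic}
\STATE \textbf{Input:} $w_1$, $\eta>0$, $\alpha\in(0,1]$; put $\beta=1-\alpha$.
\STATE $x_1\gets w_1$, \quad $m_1\gets\nabla f(x_1,\xi_1)$, \quad $w_2\gets w_1-\eta\,m_1/\|m_1\|$
\FOR{$t=2,\dots,T$}
\STATE $x_t\gets w_t+\frac\beta\alpha(w_t-w_{t-1})$
\STATE $m_t\gets\beta m_{t-1}+\alpha\nabla f(x_t,\xi_t)$
\STATE $w_{t+1}\gets w_t-\eta\,m_t/\|m_t\|$
\ENDFOR
\end{algorithmic}
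\end{algorithm}

The next statement is the theorem of \citet[Section 3]{cm20}, with the constants $5,8,27$ lowered to $\frac32,2,4$.

\begin{Theorem}\label{thm:main}
Assume (A1)--(A4). Run Algorithm~\ref{alg:nigt} with
\[
\eta=\min\left(\frac{R^{5/7}}{T^{5/7}\rho^{1/7}\sigma^{4/7}},\sqrt{\frac R{TL}}\right),\qquad
\alpha=\min\left(\frac{R^{4/7}\rho^{2/7}}{T^{4/7}\sigma^{6/7}},1\right).
\]
Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|\le\frac{3\sqrt{RL}}{2\sqrt T}+\frac{2\sigma^{13/7}}{R^{4/7}\rho^{2/7}T^{3/7}}+\frac{4R^{2/7}\rho^{1/7}\sigma^{4/7}}{T^{2/7}}.
\]
\end{Theorem}

\begin{proof}
The query rule says that $w_t=\beta w_{t-1}+\alpha x_t$. Hence the queries have mean $A_t[x_s]=w_t$. Let $V_t=A_t[\|x_s-w_t\|^2]$ be their variance. Expand $\nabla F(x_s)$ about $w_t$. The linear term averages to zero, so (A4) gives
\begin{equation}\label{eq:jensen}
b_t\le\tfrac\rho2V_t.
\end{equation}
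The mean squared distance to a point equals the variance plus the squared distance from the mean to that point. Applying this to the first $t-1$ queries and the point $w_t$ gives, with $\delta=\|w_t-w_{t-1}\|$,
\begin{equation}\label{eq:variance}
V_t=\beta(V_{t-1}+\delta^2)+\alpha\Bigl(\frac\beta\alpha\delta\Bigr)^2=\beta V_{t-1}+\alpha\cdot\frac{\beta\delta^2}{\alpha^2}.
\end{equation}
Since $V_1=0$ and $\delta\le\eta$, we get $V_t\le\beta\eta^2/\alpha^2$ for all $t$. So Lemma~\ref{lem:master} applies with $2B=\rho\beta\eta^2/\alpha^2$.

It remains to insert the parameters. Put $\epsilon=(R^2\rho\sigma^4/T^2)^{1/7}$, so that $\eta=\min\bigl(\frac R{T\epsilon},\sqrt{\frac R{TL}}\bigr)$ and $\sigma\sqrt\alpha\le\epsilon$. The first three terms of the Lemma total at most $\frac32\sqrt{RL/T}+3\epsilon$. The last two vanish if $\alpha=1$. Otherwise $\alpha=\epsilon^2/\sigma^2$, and they total at most
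\[
\frac{2\sigma^3}{\epsilon^2T}+\frac{\rho R^2\sigma^4}{T^2\epsilon^6}=\frac{2\sigma^{13/7}}{R^{4/7}\rho^{2/7}T^{3/7}}+\epsilon.\qedhere
\]
\end{proof}

Equations \eqref{eq:jensen} and \eqref{eq:variance} replace the error recursion, its unrolling and its two sums of Taylor remainders. The recursion that remains is a scalar identity about the query points, involving neither $F$ nor the noise. Both equations hold on every sample path, and neither uses the fact that $\alpha$ and $\eta$ are constant.

\section{Adaptive Schedule}\label{sec:adaptive}

That last property saves the most work when the parameters depend on the data. In this setting \citet{cm20} give up unrolling and build a potential that couples $F$ to the squared momentum error. We can reuse \eqref{eq:descent}--\eqref{eq:variance} as they stand. Algorithm~\ref{alg:adaptive} draws two independent samples $\xi_t,\xi_t'$ per step and does not know $\sigma$.

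\begin{algorithm}[h]
\caption{Adaptive \texttt{NIGT} \citep{cm20}}\label{alg:adaptive}
\begin{algorithmic}
\STATE \textbf{Input:} $w_1$ and a gradient bound $\G>0$.
\STATE $C\gets\sqrt{7/(26\G^{6/7})}$, \quad $D\gets C^{-14/3}$, \quad $G_0\gets D$, \quad $G_1\gets D+3\G^2$
\STATE $w_0\gets w_1$, \quad $m_0\gets0$, \quad $\eta_0\gets CD^{-2/7}$
\FOR{$t=1,\dots,T$}
\STATE $\eta_t\gets CG_t^{-2/7}(t+1)^{-3/7}$, \quad $\alpha_t\gets1/(t\eta_{t-1}^2G_{t-1})$, \quad $\beta_t\gets1-\alpha_t$
\STATE $x_t\gets w_t+\frac{\beta_t}{\alpha_t}(w_t-w_{t-1})$, \quad $g_t\gets\nabla f(x_t,\xi_t)$, \quad $g_t'\gets\nabla f(x_t,\xi_t')$
\STATE $m_t\gets\beta_tm_{t-1}+\alpha_tg_t$, \quad $w_{t+1}\gets w_t-\eta_tm_t/\|m_t\|$
\STATE $G_{t+1}\gets G_t+\|g_t-g_t'\|^2+\G^2\bigl((t+1)^{1/4}-t^{1/4}\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:adaptive}
Assume (A1)--(A4), $F\le M$, and $\|\nabla f(x,\xi)\|\le\G$ for all $x$ almost surely. With $K=(2M+16)\sqrt D+6\rho/D$, Algorithm~\ref{alg:adaptive} satisfies
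\[
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|\le\frac L{\G\sqrt T}+2K\left(\frac1{\sqrt T}+\frac{\sigma^{4/7}}{(DT)^{2/7}}\right).
\]
\end{Theorem}

This is the guarantee of \citet[Section 4]{cm20} without its factor of $\log T$. The proof is in Appendix~\ref{app:adaptive}.

\section{Conclusion and Open Questions}\label{sec:conclusion}

In \texttt{NIGT}, the iterate and the momentum are the same weighted average, taken of the query points and of their stochastic gradients respectively. The queries have variance at most $(\eta/\alpha)^2$, so the bias is of order $\rho(\eta/\alpha)^2$, compared with $L\eta/\alpha$ for ordinary momentum. Together with the usual descent and orthogonality steps, this proves the $T^{-2/7}$ rate.

Theorem~\ref{thm:adaptive} still uses the upper bound $M$ and a second sample at each step. \citet{cm20} conjectured that both can be dropped, and we have not settled this. Since \eqref{eq:jensen} and \eqref{eq:variance} hold for any schedule, they remain available for analyzing a modified algorithm.

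\appendix
\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
Unmarked sums run over $1\le t\le T$. Put $H_t=G_t/D$, $H=H_{T+1}$ and $h=\E H$. Since $C=D^{-3/14}$, the schedule reads
\[
\eta_{t-1}=D^{-1/2}t^{-3/7}H_{t-1}^{-2/7},\qquad\alpha_t=t^{-1/7}H_{t-1}^{-3/7},
\]
and we define $\alpha_{T+1}$ by the same formula. We have $D=(26/7)^{7/3}\G^2\ge10\G^2$, so $H_t$ starts at $H_0=1$ and has increments in $[0,\frac12]$. Therefore
\[
1\le H_{t-1}\le t,\qquad H_{t+1}\le2H_{t-1},\qquad 1/t\le\alpha_t\le1.
\]
In particular $\alpha_1=1$, so $m_1=g_1$ and $x_1=w_1$. Define $A_t$ by its recursion with $\alpha_t,\beta_t$ in place of $\alpha,\beta$, and define $n_t,b_t,V_t$ as before. The pathwise inequalities \eqref{eq:descent} and \eqref{eq:jensen} give
\begin{equation}\label{eq:adaptive}
\sum\|\nabla F(w_t)\|\le\sum\frac{F(w_t)-F(w_{t+1})}{\eta_t}+\frac L2\sum\eta_t+\rho\sum V_t+2\sum\|n_t\|.
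\end{equation}

\emph{Step sizes.} As $\eta_t$ decreases and $0\le F\le M$, summation by parts bounds the first sum on the right by $M/\eta_T\le2M\sqrt D\,T^{3/7}H^{2/7}$. Also $G_t\ge\G^2(t+1)^{1/4}$ and $C\le\G^{-3/7}$. Hence $\eta_t\le1/(\G\sqrt{t+1})$, and the second term is at most $L\sqrt T/\G$.

\emph{Bias.} Let $y_t=D^{-1}H^{2/7}t^{-4/7}$, which is at least $(\eta_{t-1}/\alpha_t)^2$, and let $\bar y_t=\frac1t\sum_{s\le t}y_s$. We claim that $V_t\le\bar y_t$. This holds at $t=1$. Since $y_t$ decreases and $\alpha_t\ge1/t$, identity \eqref{eq:variance} and induction give
\[
V_t\le\beta_t\bar y_{t-1}+\alpha_ty_t\le(1-\tfrac1t)\bar y_{t-1}+\tfrac1ty_t=\bar y_t.
\]
Using $\sum_{s\le t}s^{-4/7}\le\frac73t^{3/7}$ twice, we obtain $\sum V_t\le6D^{-1}T^{3/7}H^{2/7}$.

\emph{Noise.} Let $\E_t$ condition on the samples drawn before step $t$, which determine $x_t$ and $\alpha_t$. We have $n_t=\beta_tn_{t-1}+\alpha_t(g_t-\nabla F(x_t))$ with $n_0=0$, and
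\[
\E_t\|g_t-\nabla F(x_t)\|^2=\tfrac12\E_t\|g_t-g_t'\|^2\le\tfrac D2\E_t[H_{t+1}-H_t].
\]
Put $N_t=t\|n_t\|^2$. Since $t\beta_t\le t-1$,
\[
\E_tN_t\le(1-\alpha_t)N_{t-1}+\tfrac D2\,\E_t\bigl[t\alpha_t^2(H_{t+1}-H_t)\bigr].
\]
Take expectations and sum. Using $\alpha_{T+1}\le1$ and $t\alpha_t^2\le2T^{5/7}H_{t+1}^{-6/7}$, and then comparing with $\int_0^Hz^{-6/7}dz$, we find
\[
\E\sum\alpha_{t+1}N_t\le DT^{5/7}\,\E\sum\frac{H_{t+1}-H_t}{H_{t+1}^{6/7}}\le7DT^{5/7}\,\E H^{1/7}.
\]
Moreover $\sum\frac1{t\alpha_{t+1}}\le2^{1/7}H^{3/7}\sum t^{-6/7}\le8T^{1/7}H^{3/7}$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\sum\|n_t\|\le\Bigl(\E\sum\alpha_{t+1}N_t\Bigr)^{1/2}\Bigl(\E\sum\frac1{t\alpha_{t+1}}\Bigr)^{1/2}\le8\sqrt D\,T^{3/7}h^{2/7}.
\]

Substitute these bounds into \eqref{eq:adaptive} and use $\E H^{2/7}\le h^{2/7}$:
\[
\frac1T\sum\E\|\nabla F(w_t)\|\le\frac L{\G\sqrt T}+\frac{Kh^{2/7}}{T^{4/7}}.
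\]
Finally, $Dh\le D+2\G^2+\G^2(T+1)^{1/4}+2T\sigma^2$, so $h\le2(T^{1/4}+T\sigma^2/D)$. Subadditivity of $z\mapsto z^{2/7}$ finishes the proof.
\end{proof}

\section{The Last Term of Theorem~\ref{thm:plain}}\label{app:example}

We check that the printed bound
\[
\frac{29\sqrt{RL}}{\sqrt T}+\frac{21\sqrt\sigma(RL)^{1/4}}{T^{1/4}}+\frac{8\sigma}{\sqrt{RLT}}
\]
needs the correction made in Theorem~\ref{thm:plain}. In one dimension, take $f(w,\xi)=w^2/2+\xi w$ with $\xi$ uniform on $\{\pm\sigma\}$. Let $w_1=0$, $R=L=1$, $\sigma=\sqrt T/100$ and $T\to\infty$. Then $\alpha=100/T$, $\eta=10/T$, and the printed bound tends to $2.18$.

For $t\le T$,
\[
m_t=\beta^{t-1}\xi_1+A_t[w_s]+\sum_{s=2}^t\alpha\beta^{t-s}\xi_s.
\]
The first term has magnitude at least $\beta^T\sigma$, which tends to infinity. The second has magnitude at most $\eta T=10$. The third has second moment at most $\alpha\sigma^2=1/100$. By Chebyshev's inequality, $m_t$ has the sign of $\xi_1$ with probability $1-o(1)$, uniformly in $t\le T$. Hence
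\[
\E|w_t|\ge\E[-\operatorname{sign}(\xi_1)w_t]\ge(1-o(1))\,\eta(t-1).
\]
Since $F'(w)=w$, the average expected gradient norm is at least $5-o(1)$, which exceeds the printed bound for large $T$.

\end{document}
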